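# A SHORT PROOF OF THE DEKKER–HORDIJK THEOREM ON SEMI-MARKOV DECISION CHAINS WITH SMALL INTEREST RATES

Claude

*Autonomous unpublished manuscript*

In this paper we give a short proof of a theorem of Dekker and Hordijk on denumerable multichain semi-Markov decision chains with compact action sets and unbounded rewards. The hypotheses are theirs: weighted norm bounds on the rewards, moments, renewal matrix and deviation matrix, a power series expansion of the one-step rewards, and continuity in the actions. The Blackwell optimality equations then have a unique solution, and every conserving policy is Blackwell optimal among the stationary deterministic policies. We expand the transform of the renewal matrix, using one factorization and one geometric series. The expansion of the total rewards, the continuity of its terms and the required positivity each follow in a few lines, without any classification of states. Continuity of the deviation matrix need not be assumed. An example shows that the expansion of the one-step rewards cannot be replaced by bounds on their signed moments alone.

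## 1. Introduction

The study of small interest rates began with Blackwell [2], who treated finite Markov decision chains. Miller and Veinott [14] and Veinott [17] based the theory on the Laurent series of the discounted rewards, and Denardo [6] extended it to finite semi-Markov models. For denumerable chains in discrete time we refer to Hordijk and Sladký [9], Dekker and Hordijk [4] and Lasserre [13], and for Borel state spaces to Hordijk and Yushkevich [10].

The denumerable multichain semi-Markov case is due to Dekker and Hordijk [5]. Under assumptions 1–5 below, their main result [5, theorem 3.7] gives a unique solution of the Blackwell optimality equations and a policy that is Blackwell optimal among the stationary deterministic policies. It rests on a Laurent expansion of the discounted rewards [5, theorem 2.4]. We know of no other proof at this generality.

That proof constructs the Laurent coefficients one at a time. It decomposes the embedded chain into closed sets, bounds mean holding times by renewal theory, and solves the coefficient equations explicitly. One induction, given in outline, bounds the coefficients, and another proves their continuity. Positivity of the reward operator is then obtained by tracing the first nonzero coefficient through the recurrent and the transient states.

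We prove both theorems without these steps, by expanding the transform $m(s)$ of the renewal matrix before any rewards are considered. The assumed bound $\|m(s)\|\le c_1+c_2/s$ allows this to be done with a single geometric series. Since the entries of $m(s)$ are nonnegative functions, their Laurent series are lexicographically nonnegative, and this gives positivity. Continuity follows from the identity that compares two policies. The proof also shows that continuity of the deviation matrix, assumed in [5], is not needed, and that uniqueness holds even among divergent Laurent series with coefficients of finite norm.

Several ingredients are known. The factorization in lemma 2.1, and the way we bound the inverse of its second factor, are variants of an argument of Howland [11]; see Gesztesy, Holden and Nichols [7, theorem 3.4] and Seo [15]. Those papers concern Fredholm operators, whereas here the null space may be infinite-dimensional and the bounds must be uniform in the policy. Ordered fields of functions of the interest rate were used by Jeroslow [12] and Hordijk, Dekker and Kallenberg [8]. The comparison identity (3.1) is classical, cf. [14,17] and, recently, Allamigeon et al. [1]. The weighted sum (3.2) and the final improvement argument are taken from [4,5]. Our contribution is the shorter route to the expansion, continuity and positivity on which that argument depends.

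Section 2 describes the model and derives the expansion. Section 3 treats the optimality equations. Section 4 contains an example which explains the form of assumption 3(b).

## 2. The model and the Laurent series expansion

The state space is $E=\{1,2,\ldots\}$, and $A(i)$ is the nonempty set of actions in state $i$. When action $a$ is taken in $i$, the next transition leads to $j$ and occurs within time $x$ with probability $Q^a_{ij}(x)$. The expected income up to time $x$, or up to that transition if it comes first, is $R^a_i(x)$.

Throughout, a *policy* is stationary and deterministic, that is, an element $f$ of $F=\prod_i A(i)$. It determines a matrix $Q^f(x)$ and a vector $R^f(x)$ whose $i$th rows depend on $f(i)$ only. Put

$$P(f)=Q^f(\infty),\qquad M^f=\sum_{n=0}^\infty (Q^f)^{*n},\qquad V^f=M^f*R^f,$$

where $*$ denotes Stieltjes convolution. Thus $M^f(t)$ is the renewal matrix and $V^f(t)$ is the expected income in $[0,t]$.

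Fix a vector $\mu$ with all $\mu_i\ge1$. For vectors $x$ and matrices $X$ let

$$\|x\|=\sup_i\frac{|x_i|}{\mu_i},\qquad \|X\|=\sup_i\frac1{\mu_i}\sum_j|X_{ij}|\mu_j .$$

The vectors of finite norm form a Banach space $V^\mu$, and the matrices of finite norm form a Banach algebra $M^\mu$ acting on it. The assumptions are numbered as in [5]. Each holds for all $f\in F$, with positive constants that do not depend on $f$.

**ASSUMPTION 1**

(a) $P(f)$ is stochastic.

(b) Each $A(i)$ is a compact metric space.

(c) $R^f=(R^f)^+-(R^f)^-$, where both terms are nonnegative and nondecreasing.

**ASSUMPTION 2**

(a) $\|(R^f)^\pm(x)\|\le c_0$ for $x\ge0$.

(b) $\|M^f(t)\|\le c_1+c_2t$ for $t>0$.

For $s>0$ let $q^f(s)$, $r^f(s)$, $m^f(s)$ and $v^f(s)$ be the Laplace–Stieltjes transforms of $Q^f$, $R^f$, $M^f$ and $V^f$, with any mass at zero included. So $v^f(s)$ is the total discounted reward at interest rate $s$. Tonelli's theorem gives $m^f(s)=\sum_{n\ge0} q^f(s)^n$ entrywise, and also $m^f(s)=\int_0^\infty se^{-st}M^f(t)\,dt$. Hence

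$$m^f(s)\ge I,\qquad \|m^f(s)\|\le c_1+c_2/s, \tag{2.1}$$

$$m^f(s)[I-q^f(s)]=[I-q^f(s)]m^f(s)=I. \tag{2.2}$$

Applied to $(R^f)^+$ and $(R^f)^-$ separately, it also gives $v^f(s)=m^f(s)r^f(s)$.

**ASSUMPTION 3**

(a) The moments $Q^{(k)}(f)=\int_0^\infty (x^k/k!)\,dQ^f(x)$ exist, and $\|Q^{(k)}(f)\|\le Cc_3^k$ for $k\ge0$.

(b) The moments $R^{(k)}(f)=\int_0^\infty (x^k/k!)\,dR^f(x)$ exist, $\|R^{(k)}(f)\|\le Cc_3^k$ for $k\ge0$, and

$$r^f(s)=\sum_{k=0}^\infty(-s)^kR^{(k)}(f),\qquad 0<s<1/c_3. \tag{2.3}$$

By (a) and Fubini's theorem, $q^f(s)=\sum_{k\ge0}(-s)^kQ^{(k)}(f)$ on the same interval, with $Q^{(0)}(f)=P(f)$. The expansion (2.3) is formula (2.15) of [5], where it is treated as a consequence of the moment bounds. We list it explicitly because, for signed rewards, it does not follow from them. Section 4 shows that the theorems of [5] require it, so no generality is lost.

Let $\Pi(f)$ be the entrywise Cesàro limit of the powers of $P(f)$. For every stochastic matrix on a denumerable set this limit exists and satisfies

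$$\Pi P=P\Pi=\Pi^2=\Pi, \tag{2.4}$$

cf. Chung [3]. This is the only fact about Markov chains that we use.

**ASSUMPTION 4**

The deviation matrix $D(f)=\lim_{\alpha\uparrow1}\sum_{k\ge0}\alpha^k[P^k(f)-\Pi(f)]$ exists entrywise, $\|D(f)\|\le c_4$, and, with $f$ suppressed,

$$\Pi D=D\Pi=0,\qquad (I-P)D=D(I-P)=I-\Pi. \tag{2.5}$$

In particular $\|\Pi(f)\|\le1+(1+C)c_4$.

For a power series $X=\sum_{k\ge0}X_ks^k$ with coefficients in $M^\mu$ or $V^\mu$, put

$$|X|_t=\sum_{k\ge0}\|X_k\|t^k .$$

This norm is complete and submultiplicative. If it is finite, the series can be evaluated at each $s\in[0,t]$, and $\|X(s)\|\le|X|_t$. We denote the power series of $q^f(s)$ and $r^f(s)$ by $q^f$ and $r^f$.

**LEMMA 2.1**

Under assumptions 1–4 there are $d\in(0,1/(2c_3)]$ and power series $N^f$ with coefficients in $M^\mu$ such that $\sup_f|N^f|_d<\infty$ and

$$m^f(s)=s^{-1}N^f(s),\qquad 0<s\le d,\ f\in F.$$

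Moreover, $I-\Pi(f)+\Pi(f)Q^{(1)}(f)$ is injective on $V^\mu$.

*Proof*

We suppress $f$ and put $\rho=1/(2c_3)$. Define the power series

$$\Delta=\frac{P-q}{s}=\sum_{k=0}^\infty(-s)^kQ^{(k+1)},\qquad G=I-\Pi+(\Pi+sD)\Delta .$$

Since $I-q=I-P+s\Delta$, multiplying out with (2.4) and (2.5) gives

$$(\Pi+sD)(I-q)=sG,\qquad (I-P+s\Pi)(\Pi+sD)=sI. \tag{2.6}$$

For $0<t\le\rho$ consider the matrix

$$B_t=m(t)(I-P+t\Pi)=I+t\,m(t)[\Pi-\Delta(t)],$$

where the second form comes from (2.2). By (2.6) and (2.2),

$$B_tG(t)=m(t)[I-q(t)]=I.$$

We have $|\Delta|_\rho\le2Cc_3$ and $\|t\,m(t)\|\le c_1\rho+c_2$. So there is a constant $K\ge1$, independent of $f$ and $t$, with $|G|_\rho\le K$ and $\|B_t\|\le K$.

Take $d=\rho/(4K^2)$ and

$$Z=I-B_dG=B_d[G(d)-G].$$

Both $\|G(d)-G(0)\|$ and $|G-G(0)|_d$ are at most $(d/\rho)|G|_\rho$, whence $|Z|_d\le2K^2d/\rho=\tfrac12$. The series $Y=\sum_{n\ge0}Z^nB_d$ therefore satisfies $|Y|_d\le2K$ and $YG=I$.

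Put $N=Y(\Pi+sD)$. Then $|N|_d$ is bounded uniformly in $f$, and $N(I-q)=sI$ by (2.6). Evaluating at $s\in(0,d]$ and multiplying on the right by $m(s)$ gives $N(s)=s\,m(s)$.

Finally, $Y(0)G(0)=I$ and $G(0)=I-\Pi+\Pi Q^{(1)}$, which proves the last assertion. □

From now on $m^f$ and $v^f$ denote the Laurent series $s^{-1}N^f$ and $m^fr^f$. A convergent series is determined by its values on $(0,d]$, so (2.2) holds as an identity between series. In particular,

$$v^f=r^f+q^fv^f. \tag{2.7}$$

We can now prove theorem 2.4 of [5].

**THEOREM 2.2**

Under assumptions 1–4,

$$v^f(s)=\sum_{k=-1}^\infty V^{(k)}(f)s^k,\qquad 0<s\le d,\ f\in F,$$

with $\|V^{(k)}(f)\|\le K_1d^{-k}$, where $d$ and $K_1$ do not depend on $f$. With $f$ suppressed, $V^{(k)}$ is the unique solution in $V^\mu$ of

$$(I-P)x=b^{(k)},\qquad \Pi Q^{(1)}x=\Pi c^{(k)}. \tag{2.8}$$

Here $b^{(-1)}=0$, $b^{(k)}=c^{(k-1)}-Q^{(1)}V^{(k-1)}$ for $k\ge0$, and

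$$c^{(k)}=(-1)^{k+1}R^{(k+1)}+\sum_{j=2}^{k+2}(-1)^jQ^{(j)}V^{(k+1-j)},\qquad k\ge-1.$$

*Proof*

The expansion and the bound follow from $v^f(s)=s^{-1}N^f(s)r^f(s)$ and $|N^fr^f|_d\le2C|N^f|_d$.

The coefficient of $s^k$ in (2.7) reads $(I-P)V^{(k)}=b^{(k)}$. Applying $\Pi$ to the same equation for $k+1$ gives $\Pi b^{(k+1)}=0$, which is the second equation in (2.8).

If $x$ is the difference of two solutions of (2.8), then

$$(I-\Pi+\Pi Q^{(1)})x=D(I-P)x+\Pi Q^{(1)}x=0,$$

and $x=0$ by lemma 2.1. □

## 3. Positivity, continuity and optimality

**DEFINITION 3.1**

A policy $f$ is *Blackwell optimal* if for each $i\in E$ and $h\in F$ there is an $s(i,h)>0$ such that $v^f_i(s)\ge v^h_i(s)$ for $0<s\le s(i,h)$.

A real formal Laurent series, with finitely many negative powers, is called *positive* if its first nonzero coefficient is positive. This defines the lexicographic order. It is a total order, and sums and products of nonnegative series are nonnegative. A convergent series is nonnegative exactly when its values are nonnegative for all sufficiently small $s>0$.

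**DEFINITION 3.2**

$\mathcal L$ is the space of formal series $u=\sum_{k\ge k_0}u^{(k)}s^k$ with $k_0\in\mathbb Z$ and $u^{(k)}\in V^\mu$. We write $u\succeq u'$ if $u_i-u_i'$ is lexicographically nonnegative for every $i$.

The space $LS^\infty$ of [5] consists of the $u\in\mathcal L$ with $k_0=-1$ and $\limsup_k\|u^{(k)}\|^{1/k}\le1/d$. By theorem 2.2 it contains every $v^f$, and $f$ is Blackwell optimal if and only if $v^f\succeq v^h$ for all $h\in F$.

The series $q^f$ and $m^f$ act on $\mathcal L$ by the Cauchy product. From $v^f=m^fr^f$ and $m^f(I-q^f)=I$ we obtain the comparison identity

$$v^f-u=m^f(r^f+q^fu-u),\qquad u\in\mathcal L,\ f\in F. \tag{3.1}$$

**LEMMA 3.1**

(a) Let $x_1,x_2,\ldots$ be nonnegative real Laurent series, none containing a power below a fixed $s^{k_0}$, and suppose that $\sum_jx_j$ converges coefficientwise. Then the sum is nonnegative, and it is positive if some $x_j\ne0$.

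(b) Under assumptions 1–4, if $y\in\mathcal L$ and $y\succeq0$, then $m^fy\succeq y$.

*Proof*

(a) If not all $x_j$ vanish, let $s^k$ be the lowest power that occurs in any of them. Its coefficient is nonnegative in each $x_j$ and positive in at least one.

(b) By (2.1), each entry of $m^f-I$ is a nonnegative series. Apply (a) to

$$(m^fy-y)_i=\sum_j(m^f-I)_{ij}\,y_j .$$

This sum converges coefficientwise, because the coefficients of $m^f$ lie in $M^\mu$ and those of $y$ in $V^\mu$. □

The set $F$ is compact and metrizable in the product topology. The next assumption consists of parts (b) and (c) of assumption 5 in [5]. Part (a) there, the continuity of $D(f)$, is omitted.

**ASSUMPTION 5**

For all $i\in E$ and $k\ge0$, as $g\to f$ in $F$,

$$\sum_j\big|Q^{(k)}_{ij}(g)-Q^{(k)}_{ij}(f)\big|\mu_j\to0,\qquad R^{(k)}_i(g)\to R^{(k)}_i(f).$$

**LEMMA 3.2**

Under assumptions 1–5, each $V^{(k)}_i(f)$ is continuous in $f$.

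*Proof*

Fix $f$ and let $g\to f$ along a sequence. By (3.1) with $u=v^g$, and (2.7) for $g$,

$$v^f-v^g=m^f\big[r^f-r^g+(q^f-q^g)v^g\big].$$

Each coefficient of the series in brackets is a finite sum of terms $\pm[R^{(k)}(f)-R^{(k)}(g)]$ and $\pm[Q^{(n)}(f)-Q^{(n)}(g)]V^{(l)}(g)$. By assumptions 3 and 5 and the bound in theorem 2.2, each such term stays bounded in norm and tends to zero componentwise. The coefficients of $m^f$ are fixed matrices in $M^\mu$, so dominated convergence completes the proof. □

Following [4,5], we introduce the real Laurent series

$$w^f=\sum_{i=1}^\infty\frac{2^{-i}}{\mu_i}\,v^f_i. \tag{3.2}$$

The *Blackwell optimality equations* are

$$u=\operatorname*{lex.max}_{f\in F}\,[r^f+q^fu], \tag{3.3}$$

with the maximum taken in each component. Component $i$ of $r^f+q^fu$ depends on $f(i)$ only, so maximizing actions for the separate states combine into one policy. Thus $u$ solves (3.3) if and only if $r^f+q^fu\preceq u$ for all $f$, with equality for at least one $f$. A policy giving equality is called *conserving*.

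The following theorem contains theorem 3.7 of [5].

**THEOREM 3.3**

Under assumptions 1–5:

(a) equation (3.3) has exactly one solution $v_0$ in $\mathcal L$, and $v_0\in LS^\infty$;

(b) some policy maximizes $w^f$ lexicographically, and every such policy $f_0$ is Blackwell optimal, with $v_0=v^{f_0}=\operatorname{lex.max}_{f\in F}v^f$;

(c) a policy is Blackwell optimal if and only if it is conserving for $v_0$.

*Proof*

The coefficients $w^{(k)}(f)$ of $w^f$ are continuous in $f$, by lemma 3.2 and uniform convergence in (3.2). Put $F_{-2}=F$, and for $k\ge-1$ let $F_k$ be the set where $w^{(k)}$ attains its maximum over $F_{k-1}$. These sets are nonempty, compact and decreasing. Any point of their intersection maximizes $w^f$ lexicographically.

Let $f_0$ be any maximizer and put $y^f=r^f+q^fv^{f_0}-v^{f_0}$. Then $y^{f_0}=0$ by (2.7). Suppose that $y^f_i$ is positive for some $f$ and $i$. Let $g$ use the action $f(i)$ in state $i$ and agree with $f_0$ elsewhere. Then $y^g_i=y^f_i$, and the other components of $y^g$ vanish. By (3.1) and lemma 3.1(b),

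$$v^g-v^{f_0}=m^gy^g\succeq y^g .$$

Lemma 3.1(a) now shows that $w^g-w^{f_0}$ is positive, contrary to the choice of $f_0$. Hence $y^f\preceq0$ for all $f$, and $v^{f_0}$ solves (3.3).

Next let $u\in\mathcal L$ be any solution. By (3.1) and lemma 3.1(b), $v^f\preceq u$ for every $f$. By (3.1), equality holds when $f$ is conserving for $u$, and such an $f$ exists. Therefore $u=\operatorname{lex.max}_fv^f$. This proves (a) and (b), and shows that conserving policies are Blackwell optimal.

Conversely, a Blackwell optimal policy $f$ has $v^f=v_0$, so it is conserving by (2.7). □

## 4. An example with oscillating rewards

In this section we justify the inclusion of (2.3) in assumption 3(b).

Given the moment bounds, (2.3) holds whenever each $R^f_i$ satisfies $\int_0^\infty e^{\varepsilon x}\,|dR^f_i(x)|<\infty$ for some $\varepsilon>0$, which may depend on $i$ and $f$. Fubini's theorem gives it for small $s$, and analyticity extends it to $(0,1/c_3)$. In particular, it holds if the moment bounds are imposed on the total variation of $R^f$.

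The expansion (2.3) is also necessary for theorem 2.2. The solutions of (2.8) are the coefficients of the series $m^fr^f$. If this series sums to $v^f(s)$ for small $s$, then $r^f(s)=[I-q^f(s)]v^f(s)$ is the sum of the series $r^f$, and (2.3) follows by analyticity.

It remains to see that (2.3) can fail under the other hypotheses. Take one state, $\mu=1$ and two actions, each with holding time distribution $1-e^{-x}$. Then

$$P=\Pi=1,\qquad D=0,\qquad Q^{(k)}=1,\qquad M(t)=1+t.$$

Action 0 earns nothing. For action 1 let $dR(x)=\varphi(x)\,dx$, where

$$\varphi(x)=e^{-x^{1/4}}\sin x^{1/4}$$

is the function of Stieltjes [16]. Substituting $x=z^4$ and using $(1-\mathrm i)^4=-4$, we find

$$\int_0^\infty x^k\varphi(x)\,dx=4(4k+3)!\;\operatorname{Im}\,(1-\mathrm i)^{-4k-4}=0,\qquad k\ge0 .$$

So all reward moments vanish, and every hypothesis except (2.3) is satisfied. Equation (3.3) has the solution $0$, and both policies are conserving. Their discounted rewards, however, are $0$ and

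$$(1+s^{-1})\int_0^\infty e^{-sx}\varphi(x)\,dx .$$

By analyticity and the uniqueness theorem for Laplace transforms, the latter is not identically zero on any interval. The two policies therefore cannot both be Blackwell optimal. Thus theorems 2.2 and 3.3(c), like their counterparts in [5], fail without (2.3).

Our proofs use (2.3) only to identify the sum of the series $m^fr^f$ with the discounted reward. Under the moment bounds alone, theorem 3.3 therefore still holds if Blackwell optimality of $f$ is read as $m^fr^f\succeq m^hr^h$ for all $h\in F$.

## References

[1] X. Allamigeon, S. Gaubert, J. Grand-Clément and R. Katz, Sharper bounds on the thresholds for sensitive and Blackwell optimality, arXiv:2610.10295 (2026).

[2] D. Blackwell, Discrete dynamic programming, Ann. Math. Statist. 33 (1962) 719–726.

[3] K.L. Chung, *Markov Chains with Stationary Transition Probabilities* (Springer, Berlin, 1960).

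[4] R. Dekker and A. Hordijk, Average, sensitive and Blackwell optimal policies in denumerable Markov decision chains with unbounded rewards, Math. Oper. Res. 13 (1988) 395–421.

[5] R. Dekker and A. Hordijk, Denumerable semi-Markov decision chains with small interest rates, Ann. Oper. Res. 28 (1991) 185–212.

[6] E.V. Denardo, Markov renewal programs with small interest rates, Ann. Math. Statist. 42 (1971) 477–496.

[7] F. Gesztesy, H. Holden and R. Nichols, On factorizations of analytic operator-valued functions and eigenvalue multiplicity questions, Integral Equations Operator Theory 82 (2015) 61–94.

[8] A. Hordijk, R. Dekker and L.C.M. Kallenberg, Sensitivity-analysis in discounted Markovian decision problems, OR Spektrum 7 (1985) 143–151.

[9] A. Hordijk and K. Sladký, Sensitive optimality criteria in countable state dynamic programming, Math. Oper. Res. 2 (1977) 1–14.

[10] A. Hordijk and A.A. Yushkevich, Blackwell optimality in the class of stationary policies in Markov decision chains with a Borel state space and unbounded rewards, Math. Meth. Oper. Res. 49 (1999) 1–39.

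[11] J.S. Howland, Simple poles of operator-valued functions, J. Math. Anal. Appl. 36 (1971) 12–21.

[12] R.G. Jeroslow, Asymptotic linear programming, Oper. Res. 21 (1973) 1128–1141.

[13] J.B. Lasserre, Conditions for existence of average and Blackwell optimal stationary policies in denumerable Markov decision processes, J. Math. Anal. Appl. 136 (1988) 479–490.

[14] B.L. Miller and A.F. Veinott Jr., Discrete dynamic programming with a small interest rate, Ann. Math. Statist. 40 (1969) 366–370.

[15] W.-K. Seo, Inversion of an analytic operator function through Fredholm quotients and its application, arXiv:2510.01705 (2025).

[16] T.J. Stieltjes, Recherches sur les fractions continues, Ann. Fac. Sci. Toulouse 8 (1894) J1–J122.

[17] A.F. Veinott Jr., Discrete dynamic programming with sensitive discount optimality criteria, Ann. Math. Statist. 40 (1969) 1635–1660.
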